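# Finite generators and convex lifts for quasiconvex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many quasiaffine functions are needed to represent a quasiconvex objective when auxiliary variables and a convex constraint are allowed. Let $0<\alpha<1$, and let a nonnegative function have a possibly infinite generator whose scalar functions are uniformly bi-Lipschitz and uniformly $C^{1,\alpha}$. We prove that, up to a positive factor, it is a partial minimum over a closed convex set of one fixed function generated by $\lfloor 1/\alpha\rfloor+1$ quasiaffine functions. This number does not depend on the space, and it cannot be lowered even in the plane. We also find the exact trade-off between the number of these functions and their smoothness. The method shows that $\lfloor d/\alpha\rfloor+2$ is the least number of fixed $C^1$ functions of which every $C^{1,\alpha}$ function on $[0,1]^d$ is a finite convex function.

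## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in A=\{x\in X\mid g_i(x)\le 0,\ \forall i\in I\},$$

where $X$ is a locally convex Hausdorff space and $f$, $g_i$ are lower semicontinuous (lsc) and quasiconvex. When $f$ is convex, one auxiliary variable moves $f$ into a convex constraint and leaves a linear objective, which is the same for all $f$. For quasiconvex $f$ this device fails, because the epigraph need not be convex.

Penot and Volle [14] proved that every lsc quasiconvex function is a supremum of functions $k\circ w$, with $k$ nondecreasing and $w$ linear. Suzuki and Kuroiwa [16] call such a family a generator. They obtained a multiplier rule and its weakest constraint qualification, the Q-BCQ, for two classes of objectives: $Q_F(X)$, with finite generators, and $Q_C(X)$, with compact $C^1$ generators.

Our purpose is to decide when an infinite generator can be replaced by a finite one together with a convex constraint. We look for a representation

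$$f(x)=\min\Big\{\max_{1\le i\le m}\varphi_i(y_i)\ \Big|\ (x,y)\in C\Big\},\tag{1}$$

where $C\subset X\times\mathbb R^m$ is convex and each $\varphi_i$ is nondecreasing. All the nonconvexity of the problem is then carried by $m$ functions of one variable, whatever the constraints $g_i$ are.

The case $m=1$ is the classical problem of de Finetti [8] and Fenchel [9]: is $f$ a monotone transform of a convex function? Criteria are given in [6, 11], and the answer can be negative even for smooth $f$ [9, 13]. Monotone transforms, finite maxima and partial minimization are standard ways of building quasiconvex models [1]. As far as we know, it has not been determined how much they can represent when $m\ge2$.

We settle this for nonnegative functions whose generators are uniformly bi-Lipschitz and uniformly $C^{1,\alpha}$. Let $0\le\beta<\alpha<1$. All such functions have a representation (1) with $\varphi_i\in C^{1,\beta}$ if and only if

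$$m(\alpha-\beta)>1-\beta .$$

In that case the $\varphi_i$ can be chosen, up to a common positive factor, independently of $f$ and $X$, like the inner functions in Kolmogorov's superposition theorem [12]. The condition $m\alpha>1$ remains necessary for $X=\mathbb R^2$ and arbitrary lsc nondecreasing $\varphi_i$ depending on $f$.

The paper proceeds as follows. Section 2 fixes notation. In Section 3, we find the exact dimension in which all $C^{1,\alpha}$ functions of $d$ variables become convex. In Section 4, we prove the result stated above. In Section 5, we give an optimality condition under the Q-BCQ, an analogue of the epigraph reformulation, and examples.

## 2. Preliminaries

We write $X^*$ for the continuous dual of $X$, and $N_A(x)$ for the normal cone of a convex set $A$ at $x$. Inequalities between vectors are coordinatewise. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.

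A map is of class $C^{1,\beta}$ if it is $C^1$ and its derivative is locally $\beta$-Hölder. In particular, $C^{1,0}=C^1$. For a differentiable function $g$, put

$$R[g](s,t)=g(s)-g(t)-\langle\nabla g(t),s-t\rangle .$$

Let $Q$ be the set of lsc nondecreasing functions from $\mathbb R$ to $[-\infty,\infty]$. For $k\in Q$, put $k^{-1}(t)=\sup\{y\in\mathbb R\mid k(y)\le t\}$. Then $k(y)\le t$ if and only if $y\le k^{-1}(t)$. A function is quasiaffine if it is quasiconvex and quasiconcave.

A family $\{(k_j,w_j)\mid j\in J\}\subset Q\times X^*$ is a *generator* of $f$ if $f=\sup_{j}k_j\circ w_j$. We need only the following two facts about the classes of [16]. If $J$ is finite and each $k_j$ is $C^1$, then $f\in Q_F(X)$. If $X$ is a Banach space, $J$ is compact, and $w_j$, $k_j(a)$, $k_j'(a)$ are continuous in $(j,a)$, then $f\in Q_C(X)$.

For $0<\alpha<1$, let $Q^\alpha(X)$ be the set of functions $f:X\to[0,\infty)$ that have a generator with differentiable $k_j$ satisfying, for some $L\ge1$,

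$$L^{-1}\le k_j'(a)\le L,\qquad |k_j'(a)-k_j'(a')|\le L|a-a'|^\alpha\qquad(j\in J,\ a,a'\in\mathbb R).\tag{2}$$

Nothing is assumed about $J$ or the $w_j$. Suppose that $f$ has a compact generator as above, with $k_j'$ positive and locally $\alpha$-Hölder uniformly in $j$. Then on each bounded set, $f$ differs by a constant from a member of $Q^\alpha(X)$. To see this, continue the $k_j$ affinely outside a large interval, add a constant, and adjoin the pair $(\mathrm{id},0)$.

We use Lebesgue's differentiation theorem in the following form. For a finite Borel measure $\mu$ on $\mathbb R^d$ and closed balls $B(t,r)$, the limit $\mu'(t)=\lim_{r\to0}\mu(B(t,r))/|B(t,r)|$ exists and is finite almost everywhere, and $\int\mu'\le\mu(\mathbb R^d)$.

## 3. Convex functions along smooth maps

In this section, we construct $C^1$ manifolds that leave their supporting hyperplanes faster than quadratically at every point, and we show that their codimension is optimal.

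The construction distributes infinitely many scales cyclically among finitely many coordinates, as in Assouad's embedding theorem [2]. A correction of paraproduct type [5] removes the main interactions between scales.

**Lemma 1.** *Let $0<\beta<\alpha<1$, and let $d,M$ be positive integers with $M(\alpha-\beta)>d(1-\alpha)$. Then there exist $c_0,\delta_0>0$ and $\mathbb Z^d$-periodic maps*

$$u\in C^{1,\beta}(\mathbb R^d,\mathbb R),\qquad v\in C^{1,\beta}(\mathbb R^d,\mathbb R^M),\qquad q\in C(\mathbb R^d,\mathbb R^M)$$

*such that the functions $\Phi_t=u+\langle q(t),v\rangle$ satisfy*

$$R[\Phi_t](s,t)\ge c_0|s-t|^{1+\alpha}\qquad\text{whenever } |s-t|\le\delta_0 .$$

**Proof.** Put $\gamma=\alpha-\beta$ and $\delta=2^{-8}$, and choose $\omega$ with $d(1-\alpha)<\omega<M\gamma$. Let $B$ be a large integer, and put $\kappa=B^{-\omega}\le\delta$.

*Step 1: one scale.* Let $\theta$ be the 1-periodic function with $\theta(0)=0$ and

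$$\theta'(x)=\operatorname{sgn}(\sin2\pi x)\,\min\{1,\ \operatorname{dist}(x,\tfrac12\mathbb Z)/\kappa\}.$$

Then $|\theta|\le1$ and $|\theta'|\le1$. Also, $|\theta''|$ equals $1/\kappa$ on the $\kappa$-neighborhood of $\frac12\mathbb Z$ and vanishes elsewhere, so $\int_0^1|\theta''|=4$. Hence there is a 1-periodic function $\zeta$ with Lipschitz derivative such that $\zeta''=|\theta''|-4$ and $|\zeta'|\le4$. Define

$$G(y,x)=\tfrac14(\theta(y)-\theta(x))^2+\kappa R[\zeta](y,x)-\tfrac\kappa2|R[\theta](y,x)| .$$

With $h=|y-x|$, we claim that

$$G(y,x)\ge-9\kappa h\ \text{ for all } h,\qquad G(y,x)\ge 2^{-7}h\min\{h,\kappa\}\ \text{ for } h\le\delta .\tag{3}$$

The first bound follows from $|R[\zeta]|\le8h$ and $|R[\theta]|\le2h$.

For the second, put $\Delta=\theta(y)-\theta(x)$, and let $Z$ be the integral of $|\theta''(z)|\,|y-z|$ over the segment between $x$ and $y$. By Taylor's formula, $|R[\theta]|\le Z$ and $R[\zeta]=Z-2h^2$. Thus

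$$G\ge\tfrac14\Delta^2+\tfrac\kappa2Z-2\kappa h^2 .$$

If $|\theta'(x)|\ge1/2$, then $|\Delta|+Z\ge h/2$, so $|\Delta|\ge h/4$ or $Z\ge h/4$. If $|\theta'(x)|<1/2$, then $|\theta''|=1/\kappa$ within distance $\kappa/2$ of $x$, so $\kappa Z\ge\frac h2\min\{h,\kappa/2\}$. In all cases,

$$\tfrac14\Delta^2+\tfrac\kappa2Z\ge2^{-6}h\min\{h,\kappa\}.$$

For $h\le\delta$ we have $2\kappa h^2=2\max\{h,\kappa\}\,h\min\{h,\kappa\}\le2^{-7}h\min\{h,\kappa\}$. This proves (3).

*Step 2: the maps.* For $j\ge0$, let $i(j)\in\{1,\dots,d\}$ be congruent to $j+1$ modulo $d$. Put

$$\theta_j(s)=\theta(B^js_{i(j)}),\qquad \zeta_j(s)=\zeta(B^js_{i(j)}),$$

$$a_j=B^{-j(1+\beta)},\qquad \lambda_j=B^{-j\gamma},\qquad e_j=a_j\lambda_j=B^{-j(1+\alpha)} .$$

Write $l\sim j$ if $l\equiv j\pmod M$. For $r=1,\dots,M$, define

$$v_r=\sum_{j\sim r}a_j\theta_j,\qquad q_r=-\sum_{j\sim r}\lambda_j\theta_j,$$

$$u=\sum_j\Big(e_j\big(\tfrac12\theta_j^2+\kappa\zeta_j\big)+a_j\theta_j\sum_{l<j,\ l\sim j}\lambda_l\theta_l\Big).$$

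These series converge uniformly. In the series for $u$ and $v_r$, the gradient of the $j$th term is $O(B^{-j\beta})$ and has Lipschitz constant $O(B^{j(1-\beta)})$. Since

$$\sum_j\min\{B^{-j\beta},\,B^{j(1-\beta)}h\}=O(h^\beta),$$

the maps $u$ and $v$ are of class $C^{1,\beta}$.

*Step 3: separation of scales.* Fix $s,t$, and put $\Delta_j=\theta_j(s)-\theta_j(t)$. All remainders below are taken at $(s,t)$. We have

$$R[\theta_l\theta_j]=\Delta_l\Delta_j+\theta_l(t)R[\theta_j]+\theta_j(t)R[\theta_l],$$

$$R[\langle q(t),v\rangle]=-\sum_{l\sim j}\lambda_la_j\theta_l(t)R[\theta_j].$$

The terms with $l\le j$ in the last sum cancel against terms of $R[u]$. What remains is

$$R[\Phi_t]=\sum_je_j\big(\tfrac12\Delta_j^2+\kappa R[\zeta_j]\big)+\sum_{l<j,\ l\sim j}\lambda_la_j\Delta_l\Delta_j+\sum_j\rho_jR[\theta_j],$$

where $\rho_j=\sum_{l>j,\ l\sim j}(\lambda_ja_l-\lambda_la_j)\theta_l(t)$. Because $\omega<M\gamma$, for large $B$,

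$$|\rho_j|\le e_j\sum_{n\ge1}B^{-nM\gamma}\le\tfrac\kappa2e_j .$$

Moreover, $\lambda_la_j=\sqrt{e_le_j}\,B^{-(j-l)(1+\beta-\gamma)/2}$. Hence the absolute value of the middle sum is at most

$$\Big(\sum_{n\ge1}B^{-n(1+\beta-\gamma)/2}\Big)\sum_je_j\Delta_j^2\le\tfrac14\sum_je_j\Delta_j^2$$

for large $B$. Therefore

$$R[\Phi_t](s,t)\ge\sum_je_j\,G\big(B^js_{i(j)},B^jt_{i(j)}\big).\tag{4}$$

*Step 4: the dominant scale.* Put $\delta_0=\delta B^{-d}$. Fix a coordinate $i$ with $0<h=|s_i-t_i|\le\delta_0$, and consider the terms of (4) with $i(j)=i$. Let $j$ be the largest of these indices for which $B^jh\le\delta$. Then $B^jh>\delta_0$.

By (3), the earlier terms are nonnegative, and the $j$th term is at least

$$2^{-7}\min\{\delta_0,\kappa\}\,B^{-j\alpha}h .$$

For large $B$, the sum of the later terms is at least

$$-9\kappa h\sum_{n\ge1}B^{-(j+nd)\alpha}\ge-18\kappa B^{-d\alpha}B^{-j\alpha}h .$$

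Since $\omega+d\alpha>d$, we have $18\kappa B^{-d\alpha}\le2^{-8}\min\{\delta_0,\kappa\}$ for large $B$. Also $B^{-j}\ge h$. Thus the coordinate $i$ contributes at least $2^{-8}\min\{\delta_0,\kappa\}h^{1+\alpha}$. None of the conditions on $B$ depends on $s$ or $t$, and summation over $i$ finishes the proof. ∎

The next lemma is the converse. It is a volume estimate, and the case of equality requires a density argument similar to that of Bates [4] for Sard's theorem.

**Lemma 2.** *Let $0\le\beta<\alpha<1$, let $d,m\ge1$, and let $E\subset\mathbb R^d$ be compact with $|E|>0$. Let $\Gamma:E\to\mathbb R^{m+1}$ be Lipschitz if $\beta=0$, and of class $C^{1,\beta}$ near $E$ if $\beta>0$. Assume that for each $t\in E$ there is $\nu_t\in\mathbb R^{m+1}$ with*

$$\langle\nu_t,\Gamma(s)-\Gamma(t)\rangle\ge|s-t|^{1+\alpha}\qquad\text{for all } s\in E .$$

*Then $m(\alpha-\beta)>d(1-\beta)$.*

**Proof.** Suppose that $m(\alpha-\beta)+d\beta\le d$.

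*Step 1: normalization.* Fix a coordinate, a sign and an integer $K$. Consider the points $t\in E$ at which the assumed inequality holds with right side $|s-t|^{1+\alpha}/K$, for some vector of norm at most $K$ whose chosen coordinate equals the chosen sign. These sets are compact, countable in number, and cover $E$. Replace $E$ by one of positive measure.

After permuting coordinates and changing a sign, write $\Gamma=(\Gamma_1,\Gamma_0)\in\mathbb R^m\times\mathbb R$, where $\Gamma_0$ corresponds to the chosen coordinate. Put $\ell_p=\langle p,\Gamma_1\rangle+\Gamma_0$. Let $T(p)$ be the lexicographically least minimizer of $\ell_p$ on $E$; this is a Borel map on $\mathbb R^m$. Let $P$ be the set of $p$ with $|p|\le K$ for which some $t\in E$ satisfies

$$\ell_p(s)-\ell_p(t)\ge|s-t|^{1+\alpha}/K\qquad\text{for all } s\in E .$$

Necessarily $t=T(p)$. The set $P$ is compact, and $T(P)=E$.

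Put $L_t=D\Gamma_1(t)$ if $\beta>0$, and $L_t=0$ if $\beta=0$. There is $K_0\ge1$ such that, on $E$,

$$\|L_t\|\le K_0,\qquad\|L_s-L_t\|\le K_0|s-t|^\beta,$$

$$|\Gamma_1(s)-\Gamma_1(t)-L_t(s-t)|\le K_0|s-t|^{1+\beta}.$$

*Step 2: perturbation of $p$.* Define the symmetric convex sets

$$V_t(h)=\{\eta\in\mathbb R^m\mid|\eta|\le h^{\alpha-\beta},\ |L_t^{\mathsf T}\eta|\le h^\alpha\}.$$

For $h\le1$, this set contains the sum of a ball of radius $h^{\alpha-\beta}/2$ in $\ker L_t^{\mathsf T}$ and a ball of radius $h^\alpha/(2K_0)$ in the orthogonal complement. That complement has dimension at most $d$. Hence, for some $c_1>0$,

$$|V_t(h)|\ge c_1h^{m(\alpha-\beta)+d\beta}\ge c_1h^d\qquad(0<h\le1).\tag{5}$$

Let $p\in P$, $t=T(p)$, $\eta\in V_t(h)$ and $r=|T(p+\eta)-t|$. Since $T(p+\eta)$ minimizes $\ell_{p+\eta}$,

$$r^{1+\alpha}/K\le h^\alpha r+K_0h^{\alpha-\beta}r^{1+\beta}.$$

As $\beta<\alpha$, this bounds $r/h$ by a constant $K_1$. That is,

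$$|T(p+\eta)-T(p)|\le K_1h\qquad\big(p\in P,\ h>0,\ \eta\in V_{T(p)}(h)\big).\tag{6}$$

*Step 3: a point of density.* Let $P_n$ be the closed $1/n$-neighborhood of $P$. Let $\mu$ and $\mu_n$ be the images under $T$ of Lebesgue measure on $P_1$ and on $P_n\setminus P$, respectively. The measures $\mu_n$ decrease, and their masses tend to zero. Thus there is $t\in E$ with $\mu'(t)<\infty$ and $\mu_n'(t)\to0$.

Choose $p\in P$ with $T(p)=t$. By (6), for each $n$ and all small $h$, the measure of $(p+V_t(h))\setminus P$ is at most $\mu_n(B(t,K_1h))$. Therefore

$$|(p+V_t(h))\setminus P|=o(h^d)\qquad(h\to0).\tag{7}$$

*Step 4: improvement of (6).* Fix an integer $n\ge2$, and write $V=V_t(h)$. For $\eta\in V$ and $0<k<n$, the set $p+\frac kn\eta+\frac1nV$ lies in $p+V$ and has measure $n^{-m}|V|$. By (5) and (7), it contains a point $p_k\in P$ when $h$ is small, uniformly in $\eta$.

Put $p_0=p$, $p_n=p+\eta$, $t_k=T(p_k)$ and $\eta_k=p_{k+1}-p_k$. Then $\eta_k\in\frac3nV$, and $|t_k-t|\le K_1h$ by (6). Consequently,

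$$|\eta_k|\le\tfrac3nh^{\alpha-\beta},\qquad|L_{t_k}^{\mathsf T}\eta_k|\le\tfrac3n(1+K_0K_1^\beta)h^\alpha .$$

So $\eta_k\in V_{t_k}(K_2n^{-1/\alpha}h)$, with $K_2$ independent of $n$ and $h$. Applying (6) at $p_0,\dots,p_{n-1}$, we obtain

$$|T(p+\eta)-t|\le K_1K_2n^{1-1/\alpha}h\qquad\text{for all }\eta\in V .$$

By (5), $\mu(B(t,K_1K_2n^{1-1/\alpha}h))\ge c_1h^d$ for small $h$. Hence $\mu'(t)\ge c_2n^{d(1/\alpha-1)}$, where $c_2>0$ does not depend on $n$. Letting $n\to\infty$ contradicts $\mu'(t)<\infty$. ∎

The two lemmas give the following theorem.

**Theorem 1.** *Let $0\le\beta<\alpha<1$, and let $d,m$ be positive integers. Then (i) and (ii) are equivalent:*

*(i) $m(\alpha-\beta)>d(1-\beta)$;*

*(ii) there is $\Gamma\in C^{1,\beta}(\mathbb R^d,\mathbb R^{m+1})$ such that every $g\in C^{1,\alpha}(\mathbb R^d)$ equals $H\circ\Gamma$ on $[0,1]^d$ for some convex $H:\mathbb R^{m+1}\to\mathbb R$.*

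*If (i) holds, then $\Gamma$ can be taken to be an embedding for which the representation also holds for the supremum of any nonempty bounded family in $C^{1,\alpha}([0,1]^d)$.*

**Proof.** Assume (i). Since the inequality is strict, we may suppose that $\beta>0$. Then $M=m-d$ satisfies the assumption of Lemma 1. Add a large multiple of $|s|^2$ to $u$, so that the inequality of Lemma 1 holds for all $s,t\in[0,1]^d$. Put $\Gamma(s)=(s,v(s),u(s))$.

If $L$ is a Hölder constant of $\nabla g$ on the cube, then

$$g(s)\ge g(t)+\langle\nabla g(t),s-t\rangle-(L/c_0)R[\Phi_t](s,t),$$

with equality at $s=t$. The right side is an affine function of $\Gamma(s)$, with coefficients bounded uniformly in $t$. Let $H$ be the supremum of these affine functions. For a bounded family, take the supremum over the family as well.

Assume (ii). For $t\in[0,1]^d$, represent $g(s)=-|s-t|^{1+\alpha}$ as $H\circ\Gamma$, and choose $-\nu_t\in\partial H(\Gamma(t))$. Then Lemma 2 applies and gives (i). ∎

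For $\alpha=1$, the map $\Gamma(s)=(s,|s|^2)$ suffices, by the familiar description of lower-$C^2$ functions [15, Theorem 10.33]. Theorem 1 is the counterpart for $\alpha<1$. In particular, the lower-$C^{1,\alpha}$ functions of [7] are locally compositions of a finite convex function with a $C^1$ map, and so they are amenable in the sense of [15]. Extension theorems such as [3] decide which data on a given set come from a convex function. Here the set is chosen so that all $C^{1,\alpha}$ data do.

## 4. Convex lifts and the number of generators

In this section, we show that for a function in $Q^\alpha(X)$ the condition of Theorem 1 appears with $d=1$, whatever the dimension of $X$. We borrow the word "lift" from the theory of extended formulations [10].

**Definition 1.** Let $D\subset X$ be convex, and let $\varphi_1,\dots,\varphi_m\in Q$. A function $f$ has a *convex lift by $\varphi_1,\dots,\varphi_m$ on $D$* if there is a convex set $C\subset X\times\mathbb R^m$ such that (1) holds for every $x\in D$, with the minimum attained.

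For instance, if $h_1,\dots,h_m$ are finite convex functions, then $\max_i\varphi_i\circ h_i$ has such a lift, with $C=\{(x,y)\mid h_i(x)\le y_i,\ \forall i\}$.

We first make the curve of Lemma 1 monotone. For $h\in\mathbb R$, put $\hat h=\max\{h,-4\}$.

**Lemma 3.** *Let $0\le\beta<\alpha<1$ and $m(\alpha-\beta)>1-\beta$. Then there exist $c>0$, a continuous map $p:\mathbb R\to(0,\infty)^m$, and $C^{1,\beta}$ bijections $b_i:\mathbb R\to(0,\infty)$ with $b_i'>0$, such that $b=(b_1,\dots,b_m)$ satisfies*

$$\langle p(t),b(t+h)-b(t)\rangle\ge\hat h+c|\hat h|^{1+\alpha}\qquad\text{for all } t,h\in\mathbb R.\tag{8}$$

**Proof.** We may suppose that $\beta>0$. Apply Lemma 1 with $d=1$ and $M=m-1$. Let $z_1,\dots,z_m$ be the vertices of a simplex in $\mathbb R^{m-1}$ whose interior contains the compact set $q(\mathbb R)$. Let $\pi_i(t)>0$ be the barycentric coordinates of $q(t)$. For small $\varepsilon>0$, put

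$$b_i(s)=e^s\big(1+\varepsilon u(s)+\varepsilon\langle z_i,v(s)\rangle\big),$$

$$\Psi_t(s)=\sum_i\pi_i(t)b_i(s)=e^s\big(1+\varepsilon\Phi_t(s)\big).$$

By periodicity, we can make $e^{-s}b_i(s)$ and $e^{-s}b_i'(s)$ lie in $[3/4,5/4]$ for all $s$. The same bounds then hold for $\Psi_t$. Put $p(t)=\pi(t)/\Psi_t'(t)$ and $s=t+h$. The left side of (8) is

$$\frac{\Psi_t(s)-\Psi_t(t)}{\Psi_t'(t)}=h+\frac{R[\Psi_t](s,t)}{\Psi_t'(t)} .$$

It is at least $-2$, because $\Psi_t(s)>0$. Thus (8) holds for $h\le-4$ whenever $c\le1/8$.

Put $\chi(h)=e^h-1-h$. Direct calculation gives

$$e^{-t}R[\Psi_t](s,t)=(1+\varepsilon\Phi_t(t))\chi(h)+\varepsilon(e^h-1)(\Phi_t(s)-\Phi_t(t))+\varepsilon R[\Phi_t](s,t).$$

The functions $\Phi_t$ and $\Phi_t'$ are uniformly bounded. Hence there is $K$, independent of $\varepsilon$, such that the second term is at least $-\varepsilon K\chi(h)$ for all $h$, and the third is at least $-\varepsilon K\chi(h)$ for $|h|\ge\delta_0$.

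Take $\varepsilon K\le1/8$. The whole expression is then at least $\varepsilon c_0|h|^{1+\alpha}$ for $|h|\le\delta_0$, and at least $\chi(h)/2$ otherwise. The ratio $\chi(h)/|h|^{1+\alpha}$ has a positive lower bound on $\{h\ge-4,\ |h|\ge\delta_0\}$. Therefore (8) holds for $h\ge-4$ if $c$ is small. ∎

Next, we introduce the functions that give the lower bound. Let $\Omega:\mathbb R\to\mathbb R$ be even, convex and $C^1$, with $\Omega(0)=0$ and $|\Omega'|\le1/2$. For $\xi\in[0,1]$, let $w_\xi=(\xi,1)$, and let $k_\xi$ be the inverse of $s\mapsto s+\Omega(s-\xi)$. Define

$$f_\Omega(x)=\max\Big\{0,\ \max_{0\le\xi\le1}k_\xi(\langle w_\xi,x\rangle)\Big\},\qquad x\in\mathbb R^2 .$$

Since $k_\xi(a)=\xi+k_0(a-\xi)$ and $2/3\le k_0'\le2$, we have $f_\Omega\in Q_C(\mathbb R^2)$. If $\Omega'$ is $\alpha$-Hölder on $\mathbb R$, then also $f_\Omega\in Q^\alpha(\mathbb R^2)$.

**Lemma 4.** *Let $0<\alpha<1$, and assume that $\Omega(h)\ge c_3|h|^{1+\alpha}$ near $0$ for some $c_3>0$. If $f_\Omega$ has a convex lift by $\varphi_1,\dots,\varphi_m\in Q$ on a convex neighborhood $D$ of $(0,1/2)$, then $m\alpha>1$. If moreover $\varphi_i\in C^{1,\beta}(\mathbb R)$ for all $i$, where $0<\beta<\alpha$, then $m(\alpha-\beta)>1-\beta$.*

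**Proof.** We may assume that $D$ is bounded and $C\subset D\times\mathbb R^m$. For $s\ge0$,

$$f_\Omega(x)\le s\iff \xi x_1+x_2\le s+\Omega(\xi-s)\ \text{ for all }\xi\in[0,1].\tag{9}$$

The function $\xi\mapsto s+\Omega(\xi-s)$ is convex. Its tangent line at $\xi=t$ therefore determines a point $x$ satisfying (9), namely

$$x_1=\Omega'(t-s),\qquad x_2=s+\Omega(t-s)-tx_1 .$$

This point lies in $D$ when $s,t$ are close to $1/2$. Thus there is a nonempty open interval $\Theta\subset(0,1)$ such that

$$\max\{\langle w_t,x\rangle\mid x\in D,\ f_\Omega(x)\le s\}=s+\Omega(s-t)\qquad(s,t\in\Theta).\tag{10}$$

We take $\Theta$ so short that $\Omega(s-t)\ge c_3|s-t|^{1+\alpha}$ on it.

Put $b_i=\varphi_i^{-1}$. For $x\in D$, we have $f_\Omega(x)\le s$ if and only if $(x,y)\in C$ for some $y\le b(s)$. In particular, $b_i>-\infty$ on $\Theta$.

A nondecreasing function that is not strictly increasing is constant on a subinterval. After shrinking $\Theta$, each $b_i$ is therefore either constant, or finite and strictly increasing. For each constant $b_i$, add the constraint $y_i\le b_i$ to $C$ and project out $y_i$. This preserves convexity and the description of the level sets for $s\in\Theta$. By (10), at least one coordinate remains. Since this operation only decreases $m$, we may assume that every $b_i$ is finite and strictly increasing on $\Theta$.

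For $t\in\Theta$, the function

$$W_t(z)=\sup\{\langle w_t,x\rangle\mid(x,y)\in C,\ y\le z\}$$

is concave, nondecreasing and bounded above. By (10), $W_t(b(s))=s+\Omega(s-t)$. For $t'<t$ in $\Theta$, it is finite on the open set $\{z\mid z_i>b_i(t'),\ \forall i\}$, which contains $b(t)$. Hence it has a supergradient $p_t$ at $b(t)$, and

$$\langle p_t,b(s)-b(t)\rangle-(s-t)\ge c_3|s-t|^{1+\alpha}\qquad(s,t\in\Theta).$$

So $\Gamma(s)=(b(s),s)$ satisfies the inequality of Lemma 2, with $\nu_t=(p_t,-1)/c_3$. It remains to check its regularity.

Let $\Theta_0\subset\Theta$ be a compact interval of positive length. The sets

$$E_K=\{t\in\Theta_0\mid|b(s)-b(t)|\le K|s-t|,\ \forall s\in\Theta_0\},\qquad K\in\mathbb N,$$

are closed. They cover almost all of $\Theta_0$, because monotone functions are differentiable almost everywhere. One of them has positive measure, and $\Gamma$ is Lipschitz on it. Lemma 2 with $\beta=0$ gives $m\alpha>1$.

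Finally, let $\varphi_i\in C^{1,\beta}(\mathbb R)$. Then $\varphi_i(b_i(t))=t$ on $\Theta$. By the mean value theorem, there is $y$ with $\varphi_i(y)\in\Theta$ and $\varphi_i'(y)>0$. Near $\varphi_i(y)$, the function $b_i$ is the local inverse of $\varphi_i$, so it is $C^{1,\beta}$. Shrinking $\Theta$ once for each $i$ makes $\Gamma$ of class $C^{1,\beta}$. Lemma 2 now gives the second assertion. ∎

We can now prove the main theorem.

**Theorem 2.** *Let $0\le\beta<\alpha<1$, and let $m$ be a positive integer. Then (i), (ii) and (iii) are equivalent:*

*(i) $m(\alpha-\beta)>1-\beta$;*

*(ii) there exist increasing $C^{1,\beta}$ diffeomorphisms $\varphi_1,\dots,\varphi_m$ of $\mathbb R$ such that, for every locally convex Hausdorff space $X$ and every $f\in Q^\alpha(X)$, there are $N>0$ and a closed convex set $C\subset X\times\mathbb R^m$ with*

$$Nf(x)=\min\Big\{\max_i\varphi_i(y_i)\ \Big|\ (x,y)\in C\Big\}\qquad\text{for all } x\in X;$$

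*(iii) every $f\in Q^\alpha(\mathbb R^2)\cap Q_C(\mathbb R^2)$ has a convex lift on $\mathbb R^2$ by $m$ nondecreasing $C^{1,\beta}$ functions, which may depend on $f$.*

*When $\beta=0$, they are also equivalent to:*

*(iv) every $f\in Q^\alpha(\mathbb R^2)\cap Q_C(\mathbb R^2)$ has a convex lift on $\mathbb R^2$ by $m$ members of $Q$, which may depend on $f$.*

**Proof.** We first show that (i) implies (ii). Take $b$, $p$ and $c$ from Lemma 3. Let $\varphi_i$ be the inverse of $b_i$ on $[b_i(0),\infty)$, continued to the left by its tangent line. It is an increasing $C^{1,\beta}$ diffeomorphism of $\mathbb R$.

Let $f$ have a generator satisfying (2), and put $\sigma_j=k_j^{-1}$. Then $\sigma_j'\ge1/L$, and $\sigma_j'$ is $\alpha$-Hölder with constant $L^4$. Choose $N$ with $L^5N^{-\alpha}\le c$, and put $\tau_j(t)=\sigma_j(t/N)$. Monotonicity, Taylor's formula and (8) give

$$\begin{aligned}\tau_j(t+h)\le\tau_j(t+\hat h)&\le\tau_j(t)+\tau_j'(t)\big(\hat h+c|\hat h|^{1+\alpha}\big)\\&\le\tau_j(t)+\tau_j'(t)\langle p(t),b(t+h)-b(t)\rangle .\end{aligned}\tag{11}$$

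Let $C$ be the set of $(x,y)$ such that $y\ge b(0)$ and

$$\langle w_j,x\rangle\le\tau_j(t)+\tau_j'(t)\langle p(t),y-b(t)\rangle\qquad\text{for all } j\in J,\ t\ge0 .$$

It is an intersection of closed half-spaces, hence closed and convex.

Let $(x,y)\in C$ and $t=\max_i\varphi_i(y_i)$. Then $t\ge0$ and $y\le b(t)$. Hence $\langle w_j,x\rangle\le\tau_j(t)$ for all $j$, which means that $Nf(x)\le t$.

Conversely, let $x\in X$ and $s=Nf(x)\ge0$. Then $\langle w_j,x\rangle\le\tau_j(s)$ for all $j$, and (11) shows that $(x,b(s))\in C$. Since $\max_i\varphi_i(b_i(s))=s$, statement (ii) follows.

Dividing the $\varphi_i$ by $N$ shows that (ii) implies (iii), and (iii) clearly implies (iv). For the remaining implications, apply Lemma 4 to the function $\Omega$ given by

$$\Omega(0)=0,\qquad\Omega'(h)=\operatorname{sgn}(h)\min\{|h|^\alpha,1/2\}.\tag{12}$$

It shows that (iii) implies (i), and that (iv) implies (i) when $\beta=0$. ∎

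**Corollary 1.** *Let $0<\alpha<1$. The least $m$ such that, for every $X$, every member of $Q^\alpha(X)$ has a convex lift on $X$ by $m$ members of $Q$ is $\lfloor1/\alpha\rfloor+1$.*

We compare this with the classical situation. If (2) holds with $\alpha=1$, then every $e^{Nk_j}$ is convex for $N\ge L^3$. So $e^{Nf}$ is convex, and one logarithm gives a lift. For $\alpha<1$, one function is not enough in general. Theorem 2 replaces the logarithm by $m$ small oscillating perturbations of it. Two suffice for $\alpha>1/2$, three for $\alpha>1/3$, and so on.

The objective $\max_i\varphi_i(y_i)$ belongs to $Q_F(\mathbb R^m)$. Thus every problem of Section 1 with $f\in Q^\alpha(X)$ is equivalent to minimizing this one finitely generated function over a closed convex set.

## 5. Usefulness of the results

In this section, we give two applications and two examples. The results concern exact representation, and we make no claim about the cost of computing with the set $C$.

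First, the lift yields a necessary and sufficient optimality condition in terms of the ordinary convex subdifferential, with no compactness of the generator.

Let $\{(k_\iota,w_\iota)\mid\iota\in T\}$ be the union of given generators of the constraints $g_i$. Let $T(x_0)$ consist of those $\iota$ with $k_\iota(\langle w_\iota,x_0\rangle)=0$ and $k_\iota^{-1}(0)=\langle w_\iota,x_0\rangle$. The Q-BCQ [16] at $x_0\in A$ says that $N_A(x_0)$ is the set of finite nonnegative combinations of the $w_\iota$ with $\iota\in T(x_0)$.

Let $f\in Q^\alpha(X)$ be continuous, let $m>1/\alpha$, and take $N$, $b$ and $C$ from the proof of Theorem 2. For $\pi\in\mathbb R^m_+\setminus\{0\}$, put

$$f_\pi(x)=\inf\{\langle\pi,y\rangle\mid(x,y)\in C\}.$$

This function is convex, and $\langle\pi,b(0)\rangle\le f_\pi(x)\le\langle\pi,b(Nf(x))\rangle$. Hence it is finite and continuous.

**Corollary 2.** *In this setting, assume the Q-BCQ at $x_0\in A$. Then $x_0$ minimizes $f$ on $A$ if and only if there exist $\pi\in\mathbb R^m_+\setminus\{0\}$ and finitely supported multipliers $\lambda_\iota\ge0$ such that*

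$$f_\pi(x_0)=\langle\pi,b(Nf(x_0))\rangle,\qquad0\in\partial f_\pi(x_0)+\sum_{\iota\in T(x_0)}\lambda_\iota w_\iota .$$

**Proof.** Put $y^0=b(Nf(x_0))$, and let $x_0$ be a minimizer. The convex set $\{y\mid\exists x\in A,\ (x,y)\in C\}$ contains $y^0$ and does not meet $\{y\mid y_i<y_i^0,\ \forall i\}$. Separation gives $\pi\in\mathbb R^m_+\setminus\{0\}$ with $f_\pi(x)\ge\langle\pi,y^0\rangle=f_\pi(x_0)$ for all $x\in A$. The sum rule and the Q-BCQ give the multipliers.

Conversely, the inclusion shows that $x_0$ minimizes $f_\pi$ on $A$. Hence $\langle\pi,b(Nf(x))\rangle\ge f_\pi(x)\ge\langle\pi,y^0\rangle$ for $x\in A$. Since $\langle\pi,b(\cdot)\rangle$ is strictly increasing, $f(x)\ge f(x_0)$. ∎

Second, by exchanging the roles of $p$ and $b$ in (8), we obtain an analogue of the epigraph reformulation. It needs no assumption on a generator, and its objective is a single quasiaffine function. We do not claim that the number of variables is minimal here.

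**Theorem 3.** *Let $0<\alpha<1$, and let $m>1/\alpha$ be an integer. There is a $C^1$ quasiaffine function $\Lambda$ on $(0,\infty)^{m+1}$ with the following property. Let $U\subset\mathbb R^n$ be open and convex, let $f\in C^{1,\alpha}(U)$ be quasiconvex, and let $D\subset U$ be a nonempty compact convex set on which $\nabla f\ne0$. Then there are $N>0$ and a compact convex set $C\subset D\times(0,\infty)^{m+1}$ such that*

$$Nf(x)=\min\{\Lambda(y,z)\mid(x,y,z)\in C\}\qquad\text{for all } x\in D .$$

**Proof.** Take $b,p,c$ from Lemma 3 with $\beta=0$. For $y\in(0,\infty)^m$ and $z>0$, let $\Lambda(y,z)$ be the unique $t$ with $\langle y,b(-t)\rangle=z$. It is $C^1$ by the implicit function theorem. Also,

$$\Lambda(y,z)\ge t\iff\langle y,b(-t)\rangle\ge z,$$

and the same holds with both inequalities reversed. Thus $\Lambda$ is quasiaffine.

Put $\nu=\nabla f/|\nabla f|$ on $D$. We claim that, for some $K$,

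$$|\nabla f(x)|\,\langle\nu(\xi),x-\xi\rangle\le\eta+K|\eta|^{1+\alpha}\qquad\big(x,\xi\in D,\ \eta\ge f(x)-f(\xi)\big).\tag{13}$$

The left side is bounded, so by enlarging $K$ it is enough to treat small $|\eta|$. Let $g_0=\min_D|\nabla f|$, and let $L$ be a Hölder constant of $\nabla f$ on a compact convex neighborhood of $D$ in $U$. Put

$$K=L(2/g_0)^{1+\alpha},\qquad\rho=(\eta+K|\eta|^{1+\alpha})/|\nabla f(x)| .$$

For small $|\eta|$, we have $|\rho|\le2|\eta|/g_0$. Let $x'=x-\rho\nu(x)$ if $\rho\ge0$, and $x'=x-\rho\nu(\xi)$ if $\rho<0$. In both cases $\langle\nu(\xi),x-x'\rangle\le\rho$, and

$$f(x')\le f(x)-\rho|\nabla f(x)|+L|\rho|^{1+\alpha}\le f(x)-\eta\le f(\xi).$$

Quasiconvexity gives $\langle\nu(\xi),x'-\xi\rangle\le0$, and (13) follows.

Choose $N$ with $KN^{-\alpha}\le c$, and define

$$y(x)=\frac{p(-Nf(x))}{N|\nabla f(x)|},\qquad z(x)=\langle y(x),b(-Nf(x))\rangle .$$

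Then $\Lambda(y(x),z(x))=Nf(x)$. Let $C$ be the convex hull of the compact set $\{(x,y(x),z(x))\mid x\in D\}$.

For $x,\xi\in D$, put $h=N(f(x)-f(\xi))$. Apply (13) with $\eta=\hat h/N$, and (8) with $t=-Nf(x)$. This gives

$$\langle\nu(\xi),x-\xi\rangle\le\langle y,b(-Nf(\xi))\rangle-z$$

at the point $(x,y,z)=(x,y(x),z(x))$. For fixed $\xi$ the inequality is affine in $(x,y,z)$, so it holds on all of $C$. Taking $\xi=x$, we obtain $\Lambda(y,z)\ge Nf(x)$ for every $(x,y,z)\in C$. ∎

The next example shows that the lower bound of Theorem 2 is attained by simple rational functions.

**Example 1.** Let $n\ge4$ be even, let $\alpha=1/(n-1)$, and let $\Omega$ be given by (12). For $x$ near $(0,1/2)$ and $s$ near $1/2$, the minimum of $\Omega(\xi-s)-\xi x_1$ over $\xi\in[0,1]$ is $-sx_1-x_1^n/n$. Hence, by (9),

$$f_\Omega(x)=\frac{x_2+x_1^n/n}{1-x_1}$$

on a small disk around $(0,1/2)$. By Theorem 2 and Lemma 4, the least number of functions in a convex lift on this disk is exactly $n$.

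For $n=4$, four functions of class $C^{1,\beta}$ suffice if and only if $\beta<1/9$. Letting $\beta\uparrow1/3$ in Lemma 4, we see that no finite number of $C^{1,1/3}$ functions suffices. Thus rough functions are unavoidable in (1), even for an analytic objective.

The last example shows that the Hölder condition cannot be replaced by continuity of the derivatives.

**Example 2.** Let $\Omega(0)=0$, and let $\Omega'$ be odd, with $\Omega'(h)=1/\log(1/h)$ for $0<h\le e^{-2}$ and $\Omega'(h)=1/2$ for $h\ge e^{-2}$. Then $f_\Omega\in Q_C(\mathbb R^2)$, and the derivatives in its generator lie in $[2/3,2]$.

For every $\alpha\in(0,1)$, we have $\Omega(h)\ge|h|^{1+\alpha}$ near $0$. By Lemma 4, a convex lift by $m$ members of $Q$ would require $m\alpha>1$ for all such $\alpha$. Therefore $f_\Omega$ has no convex lift by finitely many members of $Q$ on any convex neighborhood of $(0,1/2)$.
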